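# Near-Optimal Regret–Violation Trade-offs for Causally Fair Contextual Bandits via Online Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual direct, indirect and spurious effects attribute a disparity between two groups to separate causal mechanisms. Chen, Tian and Quinn (2026) imposed them as unknown constraints on a contextual bandit and proved sublinear regret and violation bounds. We sharpen both of their theorems and prove lower bounds.

We assume i.i.d. contexts from a finite set $\mathcal X$, the existence of a fair policy, and overlap between the groups. The context law may be unknown. With $K$ decisions and exploration budget $B$, we obtain regret $\tilde O(\sqrt{|\mathcal X|KT}+B)$ and violation $\tilde O(B+T\sqrt{K/B})$, plus overlap-dependent terms of order at most $\sqrt T$. If every context has probability at least $\gamma_1$, the minimax violation at regret $\rho$ is
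$$\tilde\Theta\Big(T\sqrt{K/\rho}+K^{1/3}T^{2/3}+\sqrt{KT/\gamma_1}\Big),$$
provided $K\ge3$, $4\le|\mathcal X|\le1/(2\gamma_1)$, $T\ge K/\gamma_1$, and $\rho$ exceeds $\sqrt{|\mathcal X|KT}$ by a logarithmic factor. For bounded logistic models in dimension $n$, again under overlap, the leading estimation term of the violation is $T\sqrt{\min\{n,K\}/B}$. This term is optimal and contains no curvature or covariate-diversity constant.

## 1. Introduction

A disparity in outcomes may come from a protected attribute itself, from its mediators, or from confounders. The counterfactual direct, indirect and spurious effects (Ctf-DE, Ctf-IE, Ctf-SE) separate these sources (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024).

Chen et al. (2026) brought these measures to contextual bandits. Their learner receives no feedback on the constraints. To find out whether a decision is fair to one group, it must try that decision on the other group, where it may be unprofitable or unfair. Their algorithms explore uniformly and require the context statistics to be known. The leading violation terms grow with the number and rarity of contexts, or with curvature and covariate-diversity constants.

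This paper shows that, under overlap, none of these factors is needed in the leading term. The constraints depend on only four population averages per group and decision. We estimate them directly, exploring at each arrival in proportion to the number of individuals from the other group for whom it stands in. For finite i.i.d. contexts, under feasibility and overlap, our contributions are the following.

1. **Non-parametric rewards.** Theorem 1 reduces the leading violation term by the factor $\sqrt{K|\mathcal X|/\gamma_1}\ge|\mathcal X|\sqrt K$ at the same regret. It needs no context statistics, holds with high probability, and allows no cancellation between rounds.
2. **Logistic rewards.** Theorem 2 reduces that term by at least $\sqrt{\kappa/\gamma_2}\ge\sqrt{\kappa n}$, up to logarithms. It also improves the leading regret term from $n\sqrt T$ to $n\sqrt{T/\kappa_*}$, with $\kappa_*$ measured at the best fair policy.
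3. **Lower bounds.** Theorem 3 shows that the new leading terms are optimal for every overlapping context law, given at least three decisions and dimensions. So the exponents of $T$ found by Chen et al. cannot be improved. Corollary 1 gives the non-parametric trade-off in all parameters, in the range stated in the abstract.

**Table 1.** Bounds up to logarithms, with the logistic norm bound fixed. Here $\gamma_1$ and $\gamma_2\le1/n$ are the coverage and diversity constants of Chen et al. (2026), and $\Gamma\le\Lambda\le1/\gamma_1$ are defined in Section 2. † Per-context constraint, with $B$ above a burn-in. ‡ Omits terms that are $\tilde O(\sqrt T)$ for a fixed problem when $B\ge\sqrt T$.

| Setting | Result | Needs | Regret | Violation |
|---|---|---|---|---|
| Non-parametric | Chen et al. (2026) | coverage, known statistics | $B+\sqrt{\lvert\mathcal X\rvert KT}$ | $B+TK\sqrt{\lvert\mathcal X\rvert/(\gamma_1B)}$ |
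| | Theorem 1 | overlap | $B+\sqrt{\lvert\mathcal X\rvert KT}$ | $B+T\sqrt{K/B}+\sqrt{K\Gamma T}+\Lambda$ |
| Logistic | Chen et al. (2026) | diversity, known statistics | $B+n\sqrt T+\kappa n^2$ | $B+T\sqrt{n\kappa/(\gamma_2B)}$ |
| | Huh et al. (2026)† | diversity | $B+T\sqrt{V_\star/B}$ | $B+T\sqrt{V_\star/B}$ |
| | Theorem 2 | overlap | $B+n\sqrt{T/\kappa_*}+\kappa n^2$ | $B+T\sqrt{\min\{n,K\}/B}$ ‡ |

### 1.1. Related Works

The closest work is Chen et al. (2026), from which we take the model and the use of an optimistic feasible set. Huang et al. (2022) and Chen et al. (2025) constrain the effect at the current context instead.

For that per-context constraint, Huh et al. (2026) proved the logistic minimax rate $(V_\star\min\{\log K,n\})^{1/3}T^{2/3}$ for regret plus violation, up to logarithms and a burn-in. Their information scale $V_\star\le\kappa/(4\gamma_2)$ is defined by uniform exploration, and they do not assume overlap. We treat the three population-level effects, trade regret against violation, and remove the information scale from the leading term. Our lower bounds share their mechanism of costly informative decisions, which also underlies the regret–estimation trade-off of Simchi-Levi & Wang (2023).

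Our algorithm draws on several known ideas:

- Match counts estimate density ratios (Lin et al., 2023), and matching can be done sequentially (Kapelner & Krieger, 2014).
- Waiting times can replace importance weights (Neu & Bartók, 2013).
- Sampling outcomes in proportion to inverse propensities cancels those propensities from the weights (Nwankwo et al., 2025).
- Truncated importance weights appear in causal bandits (Lattimore et al., 2016).

For logistic bandits, we apply the design-based estimator of linear bandits (Bubeck et al., 2012) to a linearized model. The regret proof adapts the self-bounding argument of Abeille et al. (2021). Theorem 3(c) adapts the moment-matching method that Zeng et al. (2024) used for offline treatment effects.

**Preliminaries.** We write $[x]_+=\max\{x,0\}$ and $L=\ln(100KT/\delta)$, where $\delta\in(0,1)$. The notation $\tilde O$ hides absolute constants and powers of $L$. In the non-parametric regret it also hides $\ln|\mathcal X|$.

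## 2. Problem Formulation

### 2.1. Online Causal Fairness Decomposition

Contexts $X_t=(A_t,M_t,W_t)$ are i.i.d. with law $P$ and finite support $\mathcal X$. The attribute $A_t$ is binary, $M_t$ is a mediator, and $W_t$ is a confounder. After seeing $X_t$, the learner picks $d_t$ from a set $\mathcal D$ of size $K$. It receives a reward $y_t\in[0,1]$ whose law depends only on $(X_t,d_t)$ and whose mean is $\mu_{d_t}(X_t)$.

For $x=(a,m,w)$, put $a'=1-a$ and $x'=(a',m,w)$. Define three *keys*: $z_1(x)=(m,w)$, $z_2(x)=w$, and a constant $z_3(x)$. For $j=1,2,3$, let
$$h_a^j(z,d)=\mathbb E[\mu_d(X)\mid A=a',\,z_j(X)=z],\qquad \psi_a^j(d)=\mathbb E[h_a^j(z_j(X),d)\mid A=a].$$
Also let $\psi_a^0(d)=\mathbb E[\mu_d(X)\mid A=a]$.

The direct, indirect and spurious effects constrained by Chen et al. (2026, Eqs. (6)–(8) and (38)–(40)) are $\psi^1_a-\psi^0_a$, $\psi^1_a-\psi^2_a$ and $\psi^2_a-\psi^3_a$. The three fairness costs are therefore
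$$g_a^i(d)=|\psi_a^i(d)-\psi_a^{i-1}(d)|\in[0,1],\qquad i=1,2,3.$$

### 2.2. Causally-Fair Constrained Learning

Given thresholds $c_i\in[0,1]$, let $\Pi_a$ be the set of laws $\pi$ on $\mathcal D$ with $\langle\pi,g_a^i\rangle\le c_i$ for all $i$.

**Assumption 1 (Feasibility).** $\Pi_0$ and $\Pi_1$ are nonempty.

**Assumption 2 (Overlap).** If $P(x)>0$, then $P(x')>0$.

Overlap makes the conditional expectations above well defined without extrapolation. We measure it by
$$r(x)=\frac{P(x)}{P(x')},\qquad \Gamma=\sum_xP(x)r(x),\qquad \Lambda=\sum_xr(x).$$
We always have $1\le\Gamma\le\Lambda$. The coverage condition $\min_xP(x)\ge\gamma_1$ gives $\Lambda\le1/\gamma_1$. Bounded odds $r$ give $\Gamma=O(1)$ and $\Lambda=O(|\mathcal X|)$, however rare individual contexts are.

Let $\mu_t^*=\max_{\pi\in\Pi_{A_t}}\langle\pi,\mu(X_t)\rangle$, and let $q_t$ be the law of $d_t$ given the past and $X_t$. Our upper bounds concern
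$$R^+=\sum_{t=1}^T\big[\mu_t^*-\langle q_t,\mu(X_t)\rangle\big]_+,\qquad V^+=\sum_{t=1}^T\max_i\big[\langle q_t,g_{A_t}^i\rangle-c_i\big]_+.$$
Our lower bounds concern the smaller, signed expectations
$$\bar R=\mathbb E\sum_t\big(\mu_t^*-\mu_{d_t}(X_t)\big),\qquad \bar V=\max_i\mathbb E\sum_t\big(g_{A_t}^i(d_t)-c_i\big).$$
The two violation measures of Chen et al. are at most $\mathbb EV^+$ and $V^+$, respectively. Their regret has expectation $\bar R$. By Azuma's inequality it is at most $R^++\sqrt{2T\ln(1/\delta)}$ with probability $1-\delta$.

## 3. Non-parametric Contextual Bandits with Counterfactual Fairness Constraints

### 3.1. Online Learning Algorithm

**Weights.** Each arrival receives weights $G_t^1,G_t^2,G_t^3\ge0$. Write
$$G_t=1+\sum_{j=1}^3G_t^j,\qquad Q_t=\sum_{s\le t}G_s^2,\qquad N_a(t)=\sum_{s\le t}\mathbf 1\{A_s=a\}.$$
Also put $G_{a,t}^0=\mathbf 1\{A_t=a\}$ and $G_{a,t}^j=\mathbf 1\{A_t=a'\}G_t^j$ for $j\ge1$. There are two rules for the weights, each with an error allowance $U_t$.

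- *Matching weights ($P$ unknown).* Keep a counter for each triple $(j,a,z)$, initially zero. In round $t$, for each $j$, let $z=z_j(X_t)$. Set $G_t^j$ to the value of counter $(j,A_t',z)$, reset that counter, and add one to counter $(j,A_t,z)$. Let $U_t$ be the sum of all counters after round $t$, plus $\sqrt{2LQ_t}$.
- *Odds weights ($P$ known).* With $z=z_j(X_t)$, set $G_t^j=\min\{P(A_t',z)/P(A_t,z),\sqrt{\Gamma T}\}$. Let $U_t=4L\sqrt{\Gamma T}$.

Under the first rule, each individual is represented by the next member of the other group who has the same key.

**Probes.** A *probe* uses the past and $X_t$ to choose a law $\nu_t$ on $\mathcal D$ and a rule that turns $(d_t,y_t)$ into a vector $\hat y_t\in\mathbb R^K$. Let $\mathbb E_t$ denote expectation given the past and $X_t$, with $d_t\sim\nu_t$. The probe has *size* $k$ if $|\hat y_t(d)|\le k$ and $\mathbb E_t\hat y_t(d)^2\le k$ for all $t,d$. Its *bias* is $b_t=\max_d|\mathbb E_t\hat y_t(d)-\mu_d(X_t)|$.

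The *uniform probe* takes $\nu_t$ uniform and $\hat y_t(d)=Ky_t\mathbf 1\{d_t=d\}$. It has size $K$ and no bias.

**Algorithm 1 (Matched Exploration).** The inputs are a budget $B\in[1,T]$, a weight rule, a probe of size $k$, a number $\chi\ge kL$, and reward indices $u_t\in\mathbb R^K$ computed from the past and $X_t$. In round $t$:

1. Observe $X_t$ and compute the weights. Set $p_t=\min\{1,BG_t/T\}$ and $\tau_t=\sqrt{Q_t/\chi}$.
2. With $a=A_t$, set $\underline g_t^i=0$ if $N_a(t-1)=0$. Otherwise set
$$\underline g_t^i(d)=\frac{\big[\,|\hat\Psi_{a,t-1}^i(d)-\hat\Psi_{a,t-1}^{i-1}(d)|-2\,\mathrm{rad}_{t-1}\big]_+}{N_a(t-1)}.$$
3. Let $\pi_t$ maximize $\langle\pi,u_t\rangle$ over $\hat\Pi_t=\{\pi:\langle\pi,\underline g_t^i\rangle\le c_i\ \forall i\}$. If this set is empty, choose any $\pi_t$.
4. Draw $I_t\sim\mathrm{Bernoulli}(p_t)$. Play $d_t\sim\nu_t$ if $I_t=1$, and $d_t\sim\pi_t$ otherwise.
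5. Update, for $j=0,\dots,3$ and all $a,d$,
$$\hat\Psi_{a,t}^j(d)=\sum_{s\le t}\frac{I_s}{p_s}\min\{G_{a,s}^j,\tau_s\}\,\hat y_s(d),$$
$$\mathrm{rad}_t=U_t+\sqrt{2kL\sum_{s\le t}G_s^2/p_s}+3\chi\max\{\tau_t,T/B\}.$$

All sums are updated incrementally, so the cost of a round does not grow with $t$.

In this section $u_t$ is the usual upper confidence bound. Let $L'=\ln(8|\mathcal X|KT/\delta)$. If $d$ has been played $n_t(d)\ge1$ times at context $X_t$, with average reward $\hat\mu$, set $u_t(d)=\min\{1,\hat\mu+\sqrt{L'/(2n_t(d))}\}$. Otherwise set $u_t(d)=1$.

### 3.2. Regret and Constraint Violations Bounds

We first show that the weights reproduce the counterfactual averages.

**Proposition 1.** Under Assumption 2, with probability at least $1-0.4\delta$, for all $t,a,d$ and $j=0,\dots,3$,
$$\Big|\sum_{s\le t}G_{a,s}^j\mu_d(X_s)-N_a(t)\psi_a^j(d)\Big|\le U_t,\tag{1}$$
$$\sum_{s\le T}p_s\le8B+L,\qquad Q_T=O(L\Gamma T),\qquad U_t=O\big(L\sqrt{\Gamma T}+L\Lambda\big).\tag{2}$$
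With odds weights, the term $L\Lambda$ is absent.

This controls the violation for any choice of reward indices.

**Proposition 2.** Under Assumptions 1 and 2, there is an event of probability at least $1-0.6\delta$ on which (1), (2) and the following implication hold. If $\sum_tp_tb_t\le\chi$, then $\Pi_{A_t}\subseteq\hat\Pi_t$ for all $t$, and
$$V^+=\tilde O\Big(B+T\sqrt{k/B}+\chi T/B+\sqrt{\chi\Gamma T}+\Lambda\Big).$$
With odds weights, the term $\Lambda$ is absent.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $B\in[1,T]$. Run Algorithm 1 with matching weights, the uniform probe and $\chi=KL$. With probability at least $1-\delta$,
$$R^+\le8B+\tilde O\big(\sqrt{|\mathcal X|KT}\big),\qquad V^+=\tilde O\Big(B+T\sqrt{K/B}+\sqrt{K\Gamma T}+\Lambda\Big).$$
The algorithm uses no knowledge of $P$, $\Gamma$ or $\Lambda$. If $P$ is known, odds weights give the same bounds without $\Lambda$.

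**Remark 1.** Theorem 1 of Chen et al. (2026) corresponds to $B=T^{1-\omega}$. Their coefficient of $T^{(1+\omega)/2}$ is $K\sqrt{|\mathcal X|/\gamma_1}$, and ours is $\sqrt K$. Under their coverage condition, our bound is never larger than theirs, up to logarithms, whenever theirs is below $T$. With known $P$ and bounded odds, our violation bound does not depend on $|\mathcal X|$ at all.

## 4. Logistic Bandits with Counterfactual Fairness Constraints

**Assumption 3 (Logistic rewards).** Rewards are Bernoulli with $\mu_d(x)=\sigma(f(x,d)^\top\theta_*)$, where $\sigma$ is the logistic function. The map $f$ into $\mathbb R^n$ and the number $S$ are known, $\|f\|_2\le1$, and $\|\theta_*\|_2\le S$.

Let $\kappa$ be a known upper bound on $1/\dot\sigma(f(x,d)^\top\theta)$ over all $x,d$ and $\|\theta\|_2\le S$. Define $1/\kappa_*=\mathbb E[\mu_t^*(1-\mu_t^*)]$. When the constraints are vacuous, $1/\kappa_*$ is the usual mean slope at the optimal decision.

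### 4.1. Efficient Online Estimation

We use the following published confidence set.

**Proposition 3** (Zhang et al., 2025, Theorem 1; see also Chen et al., 2026, Proposition 5). Under Assumption 3, for any adaptive sequence $f_t=f(X_t,d_t)$, online mirror descent produces estimates $\hat\theta_t$ from the first $t-1$ rounds with $\|\hat\theta_t\|_2\le S$. There are explicit $\lambda,\beta\ge1$ with $\beta^2=O((1+S)^4nL)$ such that, with probability at least $1-\delta/4$, for all $t\le T+1$,
$$\|\hat\theta_t-\theta_*\|_{H_t}\le\beta,\qquad H_t=\lambda I+\sum_{s<t}\dot\sigma(f_s^\top\hat\theta_{s+1})f_sf_s^\top.$$

In round $t$, abbreviate $f^d=f(X_t,d)$ and put
$$\xi_t(d)=\|f^d\|_{H_t^{-1}},\qquad \bar y_d=\sigma(\hat\theta_t^\top f^d),\qquad \phi_d=\dot\sigma(\hat\theta_t^\top f^d)f^d.$$
The reward index is $u_t(d)=\sigma(\hat\theta_t^\top f^d+\beta\xi_t(d))$.

Write $\Sigma(\nu)=\sum_d\nu(d)\phi_d\phi_d^\top$. By the theorem of Kiefer & Wolfowitz (1960), some law $\nu^\circ$ has $\operatorname{range}\Sigma(\nu^\circ)=\operatorname{span}\{\phi_d\}$ and $\phi_d^\top\Sigma(\nu^\circ)^\dagger\phi_d\le n$ for all $d$.

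The *design probe* lets $\nu_t$ be the equal mixture of $\nu^\circ$ and a point mass at a maximizer of $\xi_t$. It returns
$$\hat y_t(d)=\bar y_d+\phi_d^\top\Sigma(\nu_t)^\dagger\phi_{d_t}\,(y_t-\bar y_{d_t}).$$

### 4.2. Regret and Constraint Violations Bounds

The bias of this probe is quadratic in the estimation error. This is what moves $\kappa$ out of the leading term.

**Proposition 4.** The design probe has size $6n$. On the event of Proposition 3, $b_t\le\sqrt n\,\beta^2\max_d\xi_t(d)^2$.

**Theorem 2.** Let Assumptions 1–3 hold and let $B\in[1,T]$. Run Algorithm 1 with the logistic indices, matching weights, the design probe and $\chi=12\beta^2\kappa n^{3/2}L$. With probability at least $1-\delta$,
$$R^+=\tilde O\Big(B+\beta\sqrt{nT/\kappa_*}+\beta^2\kappa n\Big),$$
$$V^+=\tilde O\Big(B+T\sqrt{n/B}+\chi T/B+\sqrt{\chi\Gamma T}+\Lambda\Big).$$
With the uniform probe and $\chi=KL$, the same regret bound holds together with the violation bound of Theorem 1. In either case, odds weights remove $\Lambda$.

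**Remark 2.** For a fixed problem and $B\ge\sqrt T$, the last three violation terms are $\tilde O(\sqrt T)$. Choosing the better probe gives the leading terms $B+T\sqrt{\min\{n,K\}/B}$, with no $S$, $\kappa$ or $\gamma_2$. With the uniform probe, the violation bound holds even if the logistic model is wrong.

**Remark 3.** Neither overlap nor covariate diversity implies the other, but the two guarantees can be combined. Suppose the assumptions of Chen et al. hold, and begin with $\lceil B\rceil$ uniform rounds. The matrix Chernoff bound used in their Proposition 7 then gives $\lambda_{\min}(H_t)\ge\gamma_2B/(2\kappa)$, except with probability $ne^{-\gamma_2B/8}$.

Each cost is $\frac12$-Lipschitz in $\theta$. So its value at $\hat\theta_t$, minus $\beta/(2\sqrt{\lambda_{\min}(H_t)})$, is another valid lower bound. Using the larger lower bound in step 2 gives the smaller of their violation bound and ours. If overlap fails, use this lower bound alone and do not probe. The regret bound of Theorem 2 holds in both cases.

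## 5. Lower Bounds

All instances below have Bernoulli rewards and satisfy Assumptions 1 and 2. The constant $c>0$ is absolute.

**Theorem 3.**

**(a) The trade-off.** Fix any overlapping context law, known to the learner. Let $3\le k\le K$ and $0<\rho\le T/64$. There is a finite family of instances with this law such that any learner with $\bar R\le\rho$ on all of them has
$$\bar V\ge cT\min\{1,\sqrt{k/\rho}\}$$
on one of them. The family is logistic, with $S=3$ and one common feature map whose values span $\mathbb R^k$.

**(b) The floor.** Let $K\ge3$, let $|\mathcal X|\ge4$ be even, and let $0<\gamma_1\le1/(2|\mathcal X|)$. There is a known context law with $\min_xP(x)\ge\gamma_1$ and $\Gamma=\Theta(1/\gamma_1)$ under which every learner, whatever its regret, has
$$\bar V\ge c\min\Big\{T,\ K^{1/3}T^{2/3}+\sqrt{KT/\gamma_1}\Big\}$$
on some instance.

**(c) An unknown context law.** For all large $T$, there is a family with $K=2$, $|\mathcal X|=4T$ and $\max_xr(x)\le2$ such that every learner that is not told $P$ has $\bar V\ge cT/\ln^{5/2}T$ on some member.

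In (c) we have $\Gamma\le2$ and $\Lambda\le8T$, and a learner that knows $P$ achieves violation $\tilde O(T^{2/3})$ by Theorem 1. Thus $\Lambda$ in Theorem 1 cannot be replaced by a smaller power of $\Lambda$.

**Corollary 1.** Let $K$, $|\mathcal X|$ and $\gamma_1$ be as in (b), and let $T\ge K/\gamma_1$. Consider all instances of this size that satisfy Assumptions 1 and 2 and $\min_xP(x)\ge\gamma_1$. There is $\rho_0=\tilde O(\sqrt{|\mathcal X|KT})$ such that, for every $\rho\ge\rho_0$,
$$\inf_{\text{learners with }\sup\bar R\le\rho}\ \sup\bar V=\tilde\Theta\Big(T\sqrt{K/\rho}+K^{1/3}T^{2/3}+\sqrt{KT/\gamma_1}\Big).$$
This holds whether or not $P$ is known. It also holds with $\mathbb ER^+$ and $\mathbb EV^+$ in place of $\bar R$ and $\bar V$.

## 6. Conclusion

Under overlap, the leading cost of learning the three counterfactual constraints is set by the number of decisions, or by the logistic dimension if that is smaller. Rare contexts, unknown statistics and curvature enter the violation only through additive terms. We have not shown that the $\kappa$-dependent additive terms in Theorem 2 are optimal. Continuous contexts with an unknown law also remain open, and Theorem 3(c) indicates that they need further structure.

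## References

- Abeille, M., Faury, L., and Calauzènes, C. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Bubeck, S., Cesa-Bianchi, N., and Kakade, S. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- Chen, J., Tian, J., and Quinn, C. Causal logistic bandits with counterfactual fairness constraints. ICML, 2025.
- Chen, J., Tian, J., and Quinn, C. A causal decomposition approach for fair contextual multi-armed bandits. ICML, 2026.
- Freedman, D. On tail probabilities for martingales. Ann. Probab., 1975.
- Huang, W., Zhang, L., and Wu, X. Achieving counterfactual fairness for causal bandit. AAAI, 2022.
- Huh, J., Bae, S., and Lee, D. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.
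- Kapelner, A. and Krieger, A. Matching on-the-fly. Biometrics, 2014.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. Canad. J. Math., 1960.
- Lattimore, F., Lattimore, T., and Reid, M. Causal bandits: Learning good interventions via causal inference. NeurIPS, 2016.
- Lin, Z., Ding, P., and Han, F. Estimation based on nearest neighbor matching: From density ratio to average treatment effect. Econometrica, 2023.
- Neu, G. and Bartók, G. An efficient algorithm for learning with semi-bandit feedback. ALT, 2013.
- Nwankwo, E., Goldkind, L., and Zhou, A. Optimal causal annotations: An application to casenotes in social services. arXiv:2502.10605, 2025.
- Plečko, D. and Bareinboim, E. Causal fairness analysis. Found. Trends Mach. Learn., 2024.
- Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: Online decision-making and adaptive inference. AISTATS, 2023.
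- Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- Zhang, J. and Bareinboim, E. Fairness in decision-making: The causal explanation formula. AAAI, 2018.
- Zhang, Y.-J., Xu, S.-A., Zhao, P., and Sugiyama, M. Generalized linear bandits: Almost optimal regret with one-pass update. NeurIPS, 2025.

## A. Proof for Section 3

Lemmas 1–3 are stated in Appendix D.

### A.1. Proof of Proposition 1

Fix $j\ge1$. Call a pair $(a,z)$ a *cell* if $z$ is a value of $z_j$, and put $r(a,z)=P(a,z)/P(a',z)$. For positive numbers, $(\sum x_i)^2/\sum y_i\le\sum x_i^2/y_i$ and $\sum x_i/\sum y_i\le\sum x_i/y_i$. Hence
$$\sum_{a,z}P(a,z)r(a,z)\le\Gamma,\qquad\sum_{a,z}r(a,z)\le\Lambda.\tag{3}$$
Since $r(a,z)+r(a',z)\ge2$, there are at most $\Lambda$ cells.

**Part (i): matching weights satisfy (1).** Fix $t,a,d$ and write $h_s=h_a^j(z_j(X_s),d)$. The difference in (1) equals
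$$\sum_{s\le t}G_{a,s}^j(\mu_d(X_s)-h_s)+\sum_{s\le t}\big(G_{a,s}^j-\mathbf 1\{A_s=a\}\big)h_s+\sum_{s\le t}\mathbf 1\{A_s=a\}(h_s-\psi_a^j(d)).$$

For the first sum, condition on $(A_s,z_j(X_s))_{s\le T}$. This fixes the weights $G_{a,s}^j$ and leaves the contexts independent. Whenever the weight is nonzero, $A_s=a'$, so $\mu_d(X_s)$ has conditional mean $h_s$. By Hoeffding's inequality, the sum has absolute value at most $\sqrt{LQ_t/2}$, except with probability $2e^{-L}$.

For the second sum, each group-$a$ arrival has either been counted in exactly one later weight with the same key, or is still in a counter. The counted arrivals cancel. So the absolute value is at most the sum of the counters.

For the third sum, condition on $(A_s)_{s\le T}$. Hoeffding's inequality gives the bound $\sqrt{Lt/2}$, except with probability $2e^{-L}$.

Since $t\le Q_t$, (1) follows. For $j=0$ only the last argument is needed, with $\mu_d(X_s)$ in place of $h_s$. The total failure probability is at most $32KTe^{-L}$.

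**Part (ii): matching weights satisfy (2).** Each arrival is counted at most once for each $j$. So $\sum_tG_t\le4T$ and $\sum_tp_t\le4B$.

Suppose round $s$ falls in cell $(a,z)$, and let $r=r(a,z)$. The conditional probability that the next $\ell$ arrivals with key $z$ all belong to group $a$ is $(r/(1+r))^\ell\le e^{-\ell/(1+r)}$. Take $\ell=\lceil(1+r)L\rceil$. Also, by Lemma 1, the total number $N(a,z)$ of arrivals in this cell is at most $1+2TP(a,z)+L$, except with conditional probability $e^{-L}$.

Take a union bound over $s$ and $j$. Except with probability $6Te^{-L}$, every cell obeys this count bound, and its counter never exceeds $2(1+r(a,z))L$. By (3), the counters for a given $j$ then sum to at most $4L\Lambda$. Moreover,
$$\sum_t(G_t^j)^2\le\sum_{a,z}N(a,z)\min\{N(a,z),\,2(1+r(a,z))L\}.$$
Cells with $TP(a,z)\le L$ have $N(a,z)\le4L$ and contribute at most $4LT$. The other cells have $N(a,z)\le4TP(a,z)$ and contribute at most $8LT(1+\Gamma)$. Hence $Q_T=O(L\Gamma T)$, and the bound on $U_t$ follows.

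**Part (iii): odds weights.** Let $\varrho$ be the untruncated ratio. Summing over cells gives
$$\mathbb E\varrho=1,\qquad\mathbb E\varrho^2\le\Gamma,\qquad\mathbb E[\mathbf 1\{A=a'\}\varrho\,\mu_d(X)]=P(A=a)\psi_a^j(d).$$
Consider the i.i.d. variables $\zeta_s=G_{a,s}^j\mu_d(X_s)-\mathbf 1\{A_s=a\}\psi_a^j(d)$. Using $[x-\tau]_+\le x^2/(4\tau)$, we get
$$|\mathbb E\zeta_s|\le\frac{\Gamma}{4\sqrt{\Gamma T}},\qquad|\zeta_s|\le\sqrt{\Gamma T},\qquad\mathbb E\zeta_s^2\le2\Gamma.$$
These bounds also hold for $j=0$. Lemma 2 gives $|\sum_{s\le t}\zeta_s|\le(\frac14+2+\frac43)L\sqrt{\Gamma T}\le U_t$.

Lemma 1, applied to $p_t$ and to $(G_t^j)^2/(\Gamma T)$, gives $\sum_tp_t\le8B+L$ and $\sum_t(G_t^j)^2\le(2+L)\Gamma T$.

Under either rule, the failure probability is at most $38KTe^{-L}\le0.4\delta$. ∎

### A.2. Proof of Proposition 2

Condition on all contexts. This fixes the weights, $p_s$ and $\tau_s$. It does not change the law of $(I_s,d_s,y_s)$ given the past and $X_s$.

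Fix $t,a,j,d$. Put $\bar G_s=\min\{G_{a,s}^j,\tau_s\}$ and $\bar\tau=\max\{\tau_t,T/B\}$. Considering the cases $p_s=1$ and $p_s=BG_s/T$ separately shows that, for $s\le t$,
$$\bar G_s/p_s\le\bar\tau,\qquad G_s^2/p_s\le G_s^2+(T/B)^2p_s.\tag{4}$$
Three errors separate $\hat\Psi_{a,t}^j(d)$ from $\sum_{s\le t}G_{a,s}^j\mu_d(X_s)$.

*Noise.* The summands of $\hat\Psi_{a,t}^j(d)$ are bounded by $k\bar\tau$. Their conditional second moments are at most $kG_s^2/p_s$. By Lemma 2, except with probability $2e^{-L}$,
$$\Big|\hat\Psi_{a,t}^j(d)-\sum_{s\le t}\bar G_s\,\mathbb E_s\hat y_s(d)\Big|\le\sqrt{2kL\sum_{s\le t}G_s^2/p_s}+\tfrac43\chi\bar\tau.$$

*Probe bias.* By (4) and the hypothesis, $\sum_{s\le t}\bar G_sb_s\le\bar\tau\sum_sp_sb_s\le\chi\bar\tau$.

*Truncation.* Since $\sum_{s\le t}G_s^2/\sqrt{Q_s}\le2\sqrt{Q_t}$,
$$\sum_{s\le t}(G_{a,s}^j-\bar G_s)\le\sum_{s\le t}\frac{G_s^2}{4\tau_s}\le\tfrac12\sqrt{\chi Q_t}\le\tfrac12\chi\bar\tau.$$

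The union bound for the noise costs $16KTe^{-L}\le0.2\delta$. Together with (1), the three estimates give
$$|\hat\Psi_{a,t}^j(d)-N_a(t)\psi_a^j(d)|\le\mathrm{rad}_t.$$
Consequently, whenever $N_{A_t}(t-1)\ge1$,
$$g_{A_t}^i-\frac{4\,\mathrm{rad}_{t-1}}{N_{A_t}(t-1)}\le\underline g_t^i\le g_{A_t}^i.\tag{5}$$
The right inequality also holds when $N_{A_t}(t-1)=0$. It gives $\Pi_{A_t}\subseteq\hat\Pi_t$, so $\hat\Pi_t$ is nonempty and contains $\pi_t$.

We have $\langle q_t,g^i_{A_t}\rangle\le p_t+\langle\pi_t,g^i_{A_t}\rangle$. At most two rounds have $N_{A_t}(t-1)=0$. Summing the left inequality of (5) within each group gives
$$V^+\le\sum_tp_t+2+8(1+\ln T)\max_t\mathrm{rad}_t.$$
Finally, (2) and (4) give $\sum_sG_s^2/p_s=O(L\Gamma T+LT^2/B)$ and $\chi\tau_T=O(\sqrt{\chi L\Gamma T})$. Substituting these into $\mathrm{rad}_t$ and using $k\le\chi$ proves the claim. ∎

### A.3. Proof of Theorem 1

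**Constraint violations.** The uniform probe has no bias, so Proposition 2 applies. If $B\ge K$, then $\chi T/B\le LT\sqrt{K/B}$. If $B<K$, then $V^+\le T\le T\sqrt{K/B}$.

**Regret.** Apply Hoeffding's inequality with a union bound over contexts, decisions and sample sizes. With probability at least $1-\delta/4$, for all $t,d$,
$$0\le u_t(d)-\mu_d(X_t)\le\xi_t(d):=\min\Big\{1,\sqrt{2L'/\max\{1,n_t(d)\}}\Big\}.$$
Since $\Pi_{A_t}\subseteq\hat\Pi_t$, we have $\mu_t^*\le\langle\pi_t,u_t\rangle$. So round $t$ contributes at most
$$p_t+(1-p_t)\langle\pi_t,\xi_t\rangle\le p_t+\langle q_t,\xi_t\rangle$$
to $R^+$. A context–decision pair played $N$ times contributes at most $2\sqrt{2L'N}$ to $\sum_t\xi_t(d_t)$. By Cauchy–Schwarz, that sum is at most $2\sqrt{2L'|\mathcal X|KT}$. Lemma 1 and (2) now give
$$R^+\le8B+4\sqrt{2L'|\mathcal X|KT}+3L.$$
The failure probabilities sum to less than $\delta$. ∎

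## B. Proof for Section 4

### B.1. Proof of Proposition 4

Put $\ell(d,\tilde d)=\phi_d^\top\Sigma(\nu_t)^\dagger\phi_{\tilde d}$. We have $\Sigma(\nu_t)\succeq\Sigma(\nu^\circ)/2$, and the two matrices have the same range. Thus $\ell(d,d)\le2n$, and $|\ell(d,\tilde d)|\le2n$ by Cauchy–Schwarz. Also,
$$\mathbb E_t\,\ell(d,d_t)^2=\ell(d,d),\qquad\mathbb E_t\,\ell(d,d_t)\phi_{d_t}=\phi_d.$$
It follows that $|\hat y_t(d)|\le1+2n$ and $\mathbb E_t\hat y_t(d)^2\le2+4n$. Both are at most $6n$.

Since $|\ddot\sigma|\le1/10$, Taylor's theorem gives
$$\mu_d(X_t)=\bar y_d+\phi_d^\top(\theta_*-\hat\theta_t)+\varepsilon_d,\qquad|\varepsilon_d|\le\beta^2\xi_t(d)^2/20.$$
The linear terms cancel in the bias, leaving
$$\mathbb E_t\hat y_t(d)-\mu_d(X_t)=\mathbb E_t[\ell(d,d_t)\varepsilon_{d_t}]-\varepsilon_d.$$
Its absolute value is at most $(1+\sqrt{2n})\max_d|\varepsilon_d|$, which proves the claim. ∎

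### B.2. Proof of Theorem 2

Work on the events of Propositions 2 and 3. The numbers $\alpha_t=\dot\sigma(f_t^\top\hat\theta_{t+1})\xi_t(d_t)^2$ lie in $[0,1]$, and $\det H_{t+1}=(1+\alpha_t)\det H_t$. Hence
$$\sum_t\alpha_t\le2\ln\frac{\det H_{T+1}}{\det H_1}\le2n\ln(1+T)\le2nL.\tag{6}$$
So $\sum_t\xi_t(d_t)^2\le2\kappa nL$. Lemma 1 then gives
$$\sum_t\langle q_t,\xi_t^2\rangle\le6\kappa nL.\tag{7}$$

**Constraint violations.** With the design probe, $q_t$ puts mass at least $p_t/2$ on a maximizer of $\xi_t$. By Proposition 4 and (7),
$$\sum_tp_tb_t\le2\sqrt n\,\beta^2\sum_t\langle q_t,\xi_t^2\rangle\le\chi.$$
Since $\chi\ge6nL$, Proposition 2 gives the violation bound and $\Pi_{A_t}\subseteq\hat\Pi_t$. For the uniform probe, both follow as in Appendix A.3.

**Regret.** Put $v_t(d)=\mu_d(X_t)(1-\mu_d(X_t))$ and $\tilde\xi_t=\xi_t\mathbf 1\{\beta\xi_t\le1\}$. Coordinatewise,
$$0\le u_t-\mu(X_t)\le2\beta v_t\tilde\xi_t+\beta^2\xi_t^2.\tag{8}$$
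When $\beta\xi_t\le1$, this is Taylor's theorem. Otherwise the right side exceeds one.

If $\beta\xi_t(d_t)\le1$, then $|f_t^\top(\hat\theta_{t+1}-\theta_*)|\le1$, because $H_{t+1}\succeq H_t$. Since $\ln\dot\sigma$ is 1-Lipschitz, we get $v_t(d_t)\tilde\xi_t(d_t)^2\le e\alpha_t$. By (6) and Lemma 1,
$$\sum_t\langle q_t,v_t\tilde\xi_t^2\rangle\le13nL.\tag{9}$$
Lemma 1 also gives $\sum_t\mu_t^*(1-\mu_t^*)\le2T/\kappa_*+L$.

Let $\Delta_t=\mu_t^*-\langle\pi_t,\mu(X_t)\rangle$ and $R_0=\sum_{t:\Delta_t>0}(1-p_t)\Delta_t$. Then $R^+\le\sum_tp_t+R_0$. The function $x(1-x)$ is concave and 1-Lipschitz on $[0,1]$. So in rounds with $\Delta_t>0$,
$$\langle\pi_t,v_t\rangle\le\mu_t^*(1-\mu_t^*)+\Delta_t.$$
Optimism gives $\Delta_t\le\langle\pi_t,u_t-\mu(X_t)\rangle$. Sum (8) over these rounds with weights $(1-p_t)\pi_t\le q_t$. Cauchy–Schwarz, (7) and (9) give
$$R_0\le2\beta\sqrt{13nL\,(2T/\kappa_*+L+R_0)}+6\beta^2\kappa nL.$$
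Solving for $R_0$ gives $R_0=\tilde O(\beta\sqrt{nT/\kappa_*}+\beta^2\kappa n)$. The total failure probability is at most $0.6\delta+0.25\delta+3e^{-L}<\delta$. ∎

## C. Proof for Section 5

### C.1. Proof of Theorem 3(a)

Relabel the groups so that $P(A=0)\ge1/2$. Let $J=k-1$, $c_1=1/4$, $c_2=c_3=1$, and $\varepsilon=\min\{1/8,\sqrt{2^{-15}J/(8\rho)}\}$. Call decisions $1,\dots,J$ *candidates*. In instance $j\in\{1,\dots,J\}$, the means depend only on the group and the decision:

| Decision | Group 0 | Group 1 | Cost $g^1$ |
|---|---|---|---|
| candidate $j$ | $3/4+\varepsilon$ | $1/2+\varepsilon$ | $1/4$ |
| other candidates | $3/4+\varepsilon$ | $1/2$ | $1/4+\varepsilon$ |
| non-candidates | $1/2$ | $3/4$ | $1/4$ |

The reference instance $0$ has no special candidate.

In each instance $j\ge1$, both groups have a fair decision of maximal reward, and every cost $g^1$ is at least $c_1$. So no round has negative regret or a negative Ctf-DE violation. Playing a candidate in group 1 costs regret at least $1/8$, so this happens at most $8\rho$ times in expectation.

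Apply Lemma 3 with $N_0=8\rho$ and $\mathcal S_j=\{(x,j):x\text{ is in group }1\}$. In some instance $j$, at least $T/8$ group-0 rounds use a decision other than $j$, in expectation. A non-candidate in group 0 costs regret at least $1/4$, so at most $4\rho\le T/16$ of these rounds use one. Hence $\bar V\ge\varepsilon T/16$.

For the logistic representation, let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^k$. Set $f(x,d)=e_d$ for candidates in group 1. For all other pairs set $f(x,d)=\frac12\sigma^{-1}(\mu_d(x))e_0$. This map does not depend on $j$, and $\|f\|_2\le1$ because $\sigma^{-1}(7/8)<2$. Instance $j$ has $\theta_*=2e_0+\sigma^{-1}(\frac12+\varepsilon)e_j$, whose norm is at most 3. ∎

### C.2. Proof of Theorem 3(b)

Let $W$ be constant, $M\in\{0,\dots,|\mathcal X|/2-1\}$, and $P(A=0)=1/2$. In group $a$, give probability $\gamma_1$ to each context with $m\ne a$, and put the remaining mass on $m=a$. Then $1/(16\gamma_1)\le\Gamma\le1/\gamma_1$, and
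$$D:=P(M=0\mid A=0)-P(M=0\mid A=1)=1-|\mathcal X|\gamma_1\ge1/2.$$

Take $c_1=c_3=1$, $c_2=0$, and decisions $0,\dots,J$ with $J=K-1$. Let $\mu_d(a,m)=\frac14+\eta(a,d)\mathbf 1\{m=0\}$ with $\eta\ge0$. Then $g_a^2(d)=D\,\eta(a',d)$. In instance $j\ge1$, set:

| Decision | $\eta(0,d)$ | $\eta(1,d)$ |
|---|---|---|
| $0$ | $0$ | $1/4$ |
| $j$ | $1/4$ | $0$ |
| all others | $1/4$ | $\varepsilon$ |

The reference instance has $\eta(1,d)=\varepsilon$ for all $d\ge1$. In instance $j$, decision $j$ is fair for group 0 and decision $0$ is fair for group 1. Choose
$$N_0=\min\{J^{1/3}T^{2/3},\gamma_1T\},\qquad\varepsilon=\min\{1/4,\sqrt{2^{-15}J/N_0}\}.$$
Let $\mathcal S_j$ consist of decision $j$ at the context $(a,m)=(1,0)$, and let $N$ be as in Lemma 3. We always have $\mathbb E_jN\le\gamma_1T$.

Suppose $\mathbb E_jN>N_0$ for some $j\ge1$. Then $N_0=J^{1/3}T^{2/3}$. Each round counted by $N$ has violation at least $1/8$, so $\bar V\ge N_0/8=\frac18T\sqrt{J/N_0}$.

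Otherwise Lemma 3 applies. In group 0 every decision other than $j$ has cost at least $\varepsilon/2$, so $\bar V\ge\varepsilon T/16$ in some instance.

The claim follows because $T\sqrt{J/N_0}=\max\{J^{1/3}T^{2/3},\sqrt{JT/\gamma_1}\}$. ∎

### C.3. Proof of Theorem 3(c)

**Two priors.** Let $\ell=\lceil\ln T\rceil$, $Z\sim\mathrm{Bin}(2\ell,1/2)-\ell$, and $\alpha_i=\Pr(Z=i)$. For $b\in\{0,1\}$, let $\varpi_b$ be the law of $Z$ given $Z\equiv b\pmod2$. A finite difference of order $2\ell$ annihilates every polynomial of lower degree. So $\varpi_0$ and $\varpi_1$ have the same moments of order below $2\ell$.

Let $\varphi(z)=1/(1+3z^2)$ and $\bar\varphi_b=\mathbb E_{\varpi_b}\varphi$. The terms $\alpha_i\varphi(i)$ decrease in $|i|$, so
$$s:=\bar\varphi_0-\bar\varphi_1=2\sum_i(-1)^i\alpha_i\varphi(i)\ge2(\alpha_0-\alpha_1/2)\ge\alpha_0\ge\frac1{2\sqrt\ell}.$$

**Instances.** Draw $Z_1,\dots,Z_T$ independently from $\varpi_b$. Put $v=1/(16\ell^2)$ and $\eta_i=v(1+3Z_i^2)\in[v,1/4]$. Let $W$ be constant and $\mathcal D=\{0,1\}$. The mediator takes values $(i,1)$ and $(i,2)$ for $i\le T$. Block $i$ consists of four contexts:

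| Context | Probability times $2T$ | Mean of decision $d$ |
|---|---|---|
| $a=1,\ m=(i,1)$ | $\eta_i$ | $v/\eta_i=\varphi(Z_i)$ |
| $a=1,\ m=(i,2)$ | $1-\eta_i$ | $\bar\varphi_d$ |
| $a=0,\ m=(i,1)$ | $\eta_i+v$ | $1/2$ |
| $a=0,\ m=(i,2)$ | $1-\eta_i-v$ | $1/2$ |

All odds are at most 2. With $\hat\varphi=T^{-1}\sum_i\varphi(Z_i)$, we have $g_1^2=0$ and $g_0^2(d)=v|\hat\varphi-\bar\varphi_d|$.

Take $c_2=vs/16$ and $c_1=c_3=1$. Call the instance *typical* if $|\hat\varphi-\bar\varphi_b|\le s/16$. By Hoeffding's inequality, this has probability $1-o(1)$. A typical instance is feasible, and decision $1-b$ costs at least $15vs/16$ in group 0. Our family consists of the typical instances.

**Indistinguishability.** For either decision, the probability of each context–reward pair in block $i$ is affine in $Z_i^2$. Consider a transcript that visits each block fewer than $\ell$ times. Its probability is a product of learner factors and one polynomial of degree below $2\ell$ in each $Z_i$. It therefore has the same probability under both priors.

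Each block count is $\mathrm{Bin}(T,1/T)$. So the remaining transcripts have total probability at most $T/\ell!=o(1)$, and the two mixtures are at total variation distance $o(1)$.

There are $T/2$ group-0 rounds in expectation. For one value of $b$, at least $(1/4-o(1))T$ of them use decision $1-b$, in expectation. The same then holds for some typical instance. For that instance,
$$\bar V\ge vsT\Big(\frac{15}{64}-\frac1{16}-o(1)\Big)\ge\frac{cT}{\ln^{5/2}T}.\qquad∎$$

### C.4. Proof of Corollary 1

Apply Theorem 1 with $\delta=1/T$. Choose $\rho_0\ge16\sqrt{|\mathcal X|KT}$ of the stated order so that $\mathbb ER^+\le8B+\rho_0/2$. Take $B=\min\{\rho/16,K^{1/3}T^{2/3}\}$. The upper bound follows from $\Gamma\le1/\gamma_1$ and $\Lambda\le1/\gamma_1\le\sqrt{T/\gamma_1}$.

Theorem 3(b) gives the last two terms of the lower bound. Theorem 3(a), with $k=K$ and the same context law, gives the first term when $\rho\le T/64$. For larger $\rho$, that term is at most $8\sqrt{KT}$ and is dominated by the others. ∎

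## D. Technical Lemmas

**Lemma 1.** Let $\zeta_1,\dots,\zeta_T\in[0,1]$ be adapted, with conditional means $m_t$. Each of the inequalities
$$\sum_t\zeta_t\le2\sum_tm_t+L,\qquad\sum_tm_t\le2\sum_t\zeta_t+2L$$
holds with probability at least $1-e^{-L}$.

*Proof.* By convexity, the conditional means of $e^{\zeta_t}$ and $e^{-\zeta_t}$ are at most $e^{2m_t}$ and $e^{-m_t/2}$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma 2** (Freedman, 1975). Suppose martingale differences are bounded in absolute value by a constant $b$, and their conditional variances sum to at most a constant $v$. Then their sum has absolute value at most $\sqrt{2vL}+\frac23bL$ with probability at least $1-2e^{-L}$.

The last lemma is a stopped version of the averaging argument of Auer et al. (2002).

**Lemma 3.** Let $J\ge2$. Consider Bernoulli instances $0,\dots,J$ with means in $[1/8,7/8]$ and a common context law satisfying $P(A=0)\ge1/2$. Instance $0$ need not be feasible. Let $\mathcal S_1,\dots,\mathcal S_J$ be disjoint sets of context–decision pairs, and suppose instance $j$ differs from instance $0$ only on $\mathcal S_j$, by at most $\varepsilon$. Let $N$ count the rounds played in $\bigcup_j\mathcal S_j$, and let $\mathbb E_j$ denote expectation in instance $j$.

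If $\mathbb E_jN\le N_0$ for all $j\ge1$ and $\varepsilon^2N_0\le2^{-15}J$, then some $j\ge1$ satisfies
$$\mathbb E_j\,\#\{t:A_t=0,\ d_t\ne j\}\ge T/8.$$

*Proof.* Stop the interaction just before revealing a reward that would make the running count exceed $16N_0$. By Markov's inequality, the event $\mathcal E=\{N\le16N_0\}$ has probability at least $15/16$ in every instance $j\ge1$.

Let $F_j=T^{-1}\#\{t:A_t=0,d_t=j\}$. Then $F_j\mathbf 1_{\mathcal E}$ is a $[0,1]$-valued function of the stopped history.

Two Bernoulli laws with means in $[1/8,7/8]$ that differ by at most $\varepsilon$ have divergence at most $10\varepsilon^2$. By the chain rule and the disjointness of the $\mathcal S_j$, the stopped laws satisfy $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le160\varepsilon^2N_0$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_j\mathbb E_jF_j\le\frac{P(A=0)}J+\sqrt{\frac{80\varepsilon^2N_0}J}+\frac1{16}\le\frac{P(A=0)}2+\frac18.$$
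So some $j$ has $P(A=0)-\mathbb E_jF_j\ge1/8$. ∎
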